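# The Capacity of a Deceiver: Coded Coupling and the Limits of Learning with Leaked Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Abdelgalil and Poveda showed that a player who intercepts the exploration of a bandit learner can steer it away from the Nash equilibrium. We determine how many learners one player can deceive at once. In our model, $N$ victims with $n$-dimensional actions play a smooth, strongly monotone game, and a deceiver chooses an $m$-dimensional action after seeing all of theirs. For every horizon $T\le 2^m$, the minimax mean-square error per victim is $\Theta(\min\{1,\,n/\sqrt T+\sqrt{nm/N}\})$. The standard one-point algorithm attains this rate, and the lower bound holds even if the victims measure their costs exactly and pool all their data. Thus the critical population size for error $\varepsilon$ is $\Theta(nm/\varepsilon^2)$, whereas it is $O(1/\varepsilon^2)$ against the linear coupling studied previously. For fixed $n$ and $\log_2 N\le m\le N$, an error of order $\sqrt{m/N}$ persists at every horizon unless the victims communicate. With communication it eventually falls to $O(m/N)$.

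## I. Introduction

A player who can only measure its cost usually learns by adding a random dither to its action and correlating that dither with the measurement [1]. In strongly monotone games, this procedure finds the Nash equilibrium (NE) [2], [3]. Tang, Abdelgalil and Poveda [4] observed that it depends on the dither being secret. An opponent who adds a multiple of the leaked dither to its own action biases the victim's gradient estimate, and play settles near a *deceptive Nash equilibrium* (DNE).

The analysis in [4] concerns one deceiver and one victim, possibly inside a larger game. Its defenses delay the leak or add fresh randomness after it. Now consider a deceiver, such as the operator of a shared platform, who faces many learners and sees the actions they actually play. Those defenses are then unavailable. However, the deceiver has only one action per stage with which to answer $N$ independent dithers. We ask how far deception can be pushed in this situation, and whether another learning algorithm would resist it better.

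***Contributions:*** We answer both questions up to constant factors.

1. Against any deceiver, the standard algorithm has error $O(n/\sqrt T+\sqrt{nm/N})$ per victim. A large population therefore needs independent exploration, but does not need private exploration.
2. No algorithm does better for $T\le2^m$. This is our main result. The deceiver uses its action space as a codebook, and at each stage selects a codeword that makes all $N$ measurements look as if they came from a different game. This *coded coupling* defeats populations larger by a factor of order $nm$ than linear coupling can.
3. At longer horizons, communication among the victims changes the answer. A second code deceives non-communicating victims forever, while victims who pool their data eventually do quadratically better.

***Related Literature:*** Deception through coupled exploration was developed in continuous time in [5], [6] and for bandit play in [4]. These works analyze prescribed dynamics and do not give lower bounds over learning algorithms.

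For one learner, an adversary who sees the current action can prevent one-point bandit learning [7]. Lower bounds for bounded adversarial measurement errors hide a random direction from the learner [8], [9], and we use that idea too. Their adversary sets each error freely, whereas ours must produce $N$ errors from one point of $\mathbb R^m$. The term $n/\sqrt T$ is the familiar rate for noisy zeroth-order optimization [10]. The new part of our rate is $\sqrt{nm/N}$.

The principle behind the upper bound comes from economics: a public outcome can depend only weakly on most of many independent agents [11], [12]. Sugaya and Wolitzky [13] quantify it by per-capita channel capacity, in a study of incentives in repeated games. Our codeword selection rule is the likelihood encoder of information theory [14], [15]. Our second code uses the $\epsilon$-net approach to random convex hulls [16].

## II. Preliminaries

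We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B^n$, $\mathbb S^n$ for the unit ball and sphere of $\mathbb R^n$. If $\mu$ and $\tilde\mu$ are uniform on $\mathbb S^n$ and $\mathbb B^n$, the divergence theorem gives
$$n\,\mathbb E[f(\mu)\mu]=\mathbb E[\nabla f(\tilde\mu)].\tag{1}$$
For a unit vector $w$, the variable $\xi=\langle\mu,w\rangle$ satisfies $\mathbb E\xi^2=1/n$, $\mathbb E\xi^4\le3/n^2$ and $\mathbb Ee^{t\xi}\le e^{t^2/(2n)}$. We also use four published facts.

- **Dudley's inequality** [17, Thm. 8.1.3]. If $(Z_y)_{y\in\mathbb B^m}$ has continuous paths, $Z_0=0$, and $\mathbb Ee^{t(Z_y-Z_{y'})}\le e^{t^2\sigma^2\|y-y'\|^2/2}$ for all $t,y,y'$, then $\mathbb E\sup_yZ_y=O(\sigma\sqrt m)$.
- **Matrix Khintchine inequality** [18, Thm. 4.1.1]. For symmetric $m\times m$ matrices $A_i$ and independent uniform signs $\epsilon_i$, we have $\mathbb E\|\sum_i\epsilon_iA_i\|\le(2\log(2m)\sum_i\|A_i\|^2)^{1/2}$.
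- **Sauer–Shelah lemma** [17, Sec. 8.3]. Closed half-spaces through the origin of $\mathbb R^d$ cut at most $(M+1)^d$ distinct subsets from a set of $M$ points.
- **Feige's inequality** [19]. If $X_1,\dots,X_j$ are independent, nonnegative and have mean one, then $\mathbb P(\sum_iX_i<j+1)\ge1/13$.

## III. Problem Setup

Victim $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb B^n$, so the joint action lies in $\mathcal X=(\mathbb B^n)^N$. The deceiver chooses $y\in\mathbb B^m$, and its nominal action is $y=0$. The cost of victim $i$ is
$$J_i(x,y)=F_i(x)+h_i(x_i,y),\qquad h_i(x_i,0)=0.\tag{2}$$
For $N=1$, every cost has this form. Let $\mathcal G(x,y)=(\nabla_iJ_i(x,y))_{i\le N}$ be the victims' pseudogradient, where $\nabla_i$ acts on $x_i$, and put $\mathcal G(x)=\mathcal G(x,0)$.

Fix $\gamma\in(0,\frac12]$ and $L\ge2$. Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$ and $L$.

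**Assumption 1.** *The functions in (2) are continuously differentiable, and:*

1. *$|F_i|\le1$, $\|\nabla F_i\|\le L$ and $\|\nabla_yh_i\|\le1$.*
2. *The maps $\nabla F_i$, $\nabla h_i$ and $\mathcal G(\cdot,\cdot)$ are $L$-Lipschitz.*
3. *$\langle\mathcal G(x)-\mathcal G(x'),x-x'\rangle\ge\gamma\|x-x'\|^2$ for all $x,x'\in\mathcal X$.*

The victims seek the nominal NE, which is the unique $x^*\in\mathcal X$ with $\langle\mathcal G(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. Assumption 1 implies $|J_i|\le2$ and
$$\sum_i\|\nabla_ih_i(x_i,y)\|^2=\|\mathcal G(x,y)-\mathcal G(x,0)\|^2\le L^2.\tag{3}$$
So the deceiver can change every victim's cost by a constant, but its direct effect on their incentives is bounded in total.

Call a game *pure* if each $h_i$ depends only on $y$, and let $\mathcal P$ be the set of pure games satisfying Assumption 1. In a pure game the deceiver has no effect on any best response. All our lower bounds use such games. Giving the deceiver the cost $\frac12\|y\|^2$ plus any smooth function of $x$ makes them strongly monotone $(N+1)$-player games with the first-order smoothness assumed in [4].

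### A. Standard Bandit Feedback Algorithm

Fix $\delta\in(0,1)$ and a starting point in $(1-\delta)\mathcal X$. At stage $k\ge1$, the victims draw dithers $\mu_{i,k}$ uniformly from $\mathbb S^n$, independently of each other and of the history $\mathcal F_k$. They play $\bar x_{i,k}=x_{i,k}+\delta\mu_{i,k}$ and update
$$x_{i,k+1}=\mathrm{Proj}_{(1-\delta)\mathbb B^n}(x_{i,k}-\eta_k\widehat g_{i,k}),\qquad \widehat g_{i,k}=\frac n\delta J_i(\bar x_k,y_k)\mu_{i,k},\tag{4}$$
with $\eta_k=2/(\gamma(k+1))$. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

## IV. Bandit Feedback with Many Victims

### A. Information Asymmetry

A *deceiver* is any randomized rule that chooses $y_k\in\mathbb B^m$ from the game, the history and the current actions $\bar x_k$. This corresponds to the noiseless case of the leakage model of [4], and such a deceiver can simulate any noisy or intermittent leak.

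**Definition 1.** *A deceiver facing (4) uses* linear coupling *if*
$$y_k=y_k^0+\sum_iK_{i,k}\mu_{i,k}\in\mathbb B^m,$$
*where, given $\mathcal F_k$, the vector $y_k^0$ and the matrices $K_{i,k}$ are jointly independent of the stage-$k$ dithers.*

This covers the mechanism of [4] applied to every victim, with arbitrary history-dependent matrix gains.

### B. General Learning Algorithms

An algorithm chooses $\bar x_1,\dots,\bar x_T\in\mathcal X$ sequentially, receives the exact costs $J_i(\bar x_k,y_k)$, and outputs $\widehat x\in\mathcal X$. It knows $N,n,m,T,\gamma,L$, but not the game. A *pooled* algorithm may use every past measurement in every decision. In an *uncoupled* algorithm, the actions and output of victim $i$ depend only on its own measurements and on a random seed, which may be shared. Define
$$\mathcal R_T^{\rm pool}=\inf_{\text{pooled}}\ \sup_{\mathcal P,\ \text{deceivers}}\ \frac1N\,\mathbb E\|\widehat x-x^*\|^2,$$
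and define $\mathcal R_T^{\rm unc}\ge\mathcal R_T^{\rm pool}$ in the same way for uncoupled algorithms.

## V. Main Results

### A. Convergence Analysis

We first bound what a deceiver can do to the standard algorithm.

**Theorem 1.** *Under Assumption 1, for every deceiver and every $T\ge1$, the iterates (4) satisfy*
$$\frac1N\,\mathbb E\|x_{T+1}-x^*\|^2\le C\left(\delta^2+\frac{n^2}{\delta^2T}+\frac{\kappa}{\delta^2N}\right),\tag{5}$$
*where one may take:*

- *(a) $\kappa=nm$ in general;*
- *(b) $\kappa=n\log(2m)$ if each $h_i(x_i,\cdot)$ is a polynomial of degree at most two;*
- *(c) $\kappa=1$ if the deceiver uses linear coupling.*

The deceiver thus has a budget of order $\kappa/\delta^2$ in total squared displacement, which it must divide among the victims. Section VII shows that (a) and (b) are attained.

### B. The Minimax Rate

The victims in (4) make no attempt to protect themselves. One might expect to do better with nonlinear statistics, coordinated experiments or comparisons between victims. The next theorem rules this out.

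**Theorem 2.** *For all $N,n,m\ge1$ and $1\le T\le2^m$,*
$$\mathcal R_T^{\rm pool}\ge c\min\left\{1,\ \frac n{\sqrt T}+\sqrt{\frac{nm}N}\right\}.\tag{6}$$
*This remains true if the victims also observe $y_k$ after each stage.*

Taking $\delta^2$ in (5) to be one quarter of the minimum in (6) gives the matching upper bound. If that minimum is $1$, use instead that the error per victim never exceeds $4$.

**Corollary 1.** *For $T\le2^m$, both $\mathcal R_T^{\rm pool}$ and $\mathcal R_T^{\rm unc}$ have the order of the right side of (6). In this range, for small $\varepsilon$, error $\varepsilon$ is attainable if*
$$T\ge Cn^2/\varepsilon^2\quad\text{and}\quad N\ge Cnm/\varepsilon^2,$$
*and it is unattainable if $T\le cn^2/\varepsilon^2$ or $N\le cnm/\varepsilon^2$.*

*Remark 1:* The range $T\le2^m$ contains the horizon $Cn^2/\varepsilon^2$ once $m$ is of order $\log(n/\varepsilon)$. Against linear coupling, Theorem 1(c) shows that $N\ge C/\varepsilon^2$ victims already suffice. In terms of the number of victims, the mechanism of [4] can therefore be improved by a factor of order $nm$. □

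### C. Persistence of Deception

Beyond the exponential horizon, the two classes of algorithms separate.

**Theorem 3.** *(i) If $m\ge\max\{2,\log_2N\}$, then for every $T$,*
$$\mathcal R_T^{\rm unc}\ge c\min\{1,\sqrt{m/N}\}.$$
*(ii) For all $N,n,m$,*
$$\limsup_{T\to\infty}\mathcal R_T^{\rm pool}\le\frac{8L^2}{\gamma^2}\cdot\frac mN.$$

For fixed $n$, part (i) matches Theorem 1 as $T\to\infty$. Its proof uses just two games, and neither they nor their deceivers depend on $T$ or on the algorithm. Part (ii) shows that Theorem 2 needs some restriction on the horizon, and that part (i) needs the victims to be uncoupled.

## VI. Proofs of Main Results

### A. Proof of Theorem 1

*Step 1: the bias.* Fix a stage, condition on $\mathcal F_k$, and drop the index $k$. Multiply each $\mu_i$ by an independent random radius to obtain $\tilde\mu_i$ uniform on $\mathbb B^n$. Let $\bar x^{(i)}$ be $\bar x$ with $\mu_i$ replaced by $\tilde\mu_i$. By (1),
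$$\mathbb E_k\widehat g_i=\mathbb E_k\nabla_iF_i(\bar x^{(i)})+\beta_i,\qquad\beta_i:=\frac n\delta\,\mathbb E_k[h_i(\bar x_i,y)\mu_i].$$
We have $\|\nabla_iF_i(\bar x^{(i)})-\nabla_iF_i(\bar x)\|\le L\delta$ and $\|\mathcal G(\bar x)-\mathcal G(x)\|\le L\delta\sqrt N$. Hence
$$\|\mathbb E_k\widehat g-\mathcal G(x)\|\le2L\delta\sqrt N+\|\beta\|.\tag{7}$$
We claim that $\|\beta\|\le C\sqrt\kappa/\delta$ in each case.

For (a) and (b), fix a unit vector $w=(w_i)\in\mathbb R^{nN}$. Put $\xi_i=\langle\mu_i,w_i\rangle$, so that $\sum_i\mathbb E_k\xi_i^2=1/n$, and define $Z_v=\sum_i\xi_ih_i(x_i,v)$ for $v\in\mathbb B^m$. Integrating (3) along the segment from $x$ to $\bar x$ gives
$$\sum_i\big(h_i(\bar x_i,y)-h_i(x_i,y)\big)^2\le L^2\delta^2.$$
By Cauchy–Schwarz, however $y$ depends on the dithers,
$$\langle\beta,w\rangle\le\frac n\delta\,\mathbb E_k\sup_vZ_v+L\sqrt n.$$
The $\xi_i$ are independent and each $h_i(x_i,\cdot)$ is $1$-Lipschitz. Dudley's inequality therefore applies with $\sigma^2=1/n$, which gives the claim in case (a).

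In case (b), $h_i(x_i,v)=\langle a_i,v\rangle+v^\top A_iv$ with $\|a_i\|\le1$ and symmetric $A_i$ of norm at most $L$. The $\xi_i$ are symmetric, so we can apply the matrix Khintchine inequality given their absolute values. The claim follows from
$$\mathbb E_k\sup_vZ_v\le\mathbb E_k\Big\|\sum_i\xi_ia_i\Big\|+\mathbb E_k\Big\|\sum_i\xi_iA_i\Big\|\le\frac{1+L\sqrt{2\log(2m)}}{\sqrt n}.$$

In case (c), condition also on $y^0$ and the $K_i$. By continuity, $\|y^0+\sum_iK_i\mu_i\|\le1$ for all unit vectors $\mu_i$. Taking these to be top right singular vectors with independent random signs gives $\sum_i\|K_i\|^2\le1$.

Let $\tilde x_i=x_i+\delta\tilde\mu_i$, and let $y^{(i)}$ be $y$ with $\mu_i$ replaced by $\tilde\mu_i$. It lies in $\mathbb B^m$ by convexity. By (1),
$$\beta_i=\mathbb E_k\big[\nabla_ih_i(\tilde x_i,y^{(i)})+\delta^{-1}K_i^\top\nabla_yh_i(\tilde x_i,y^{(i)})\big].$$
Replacing $y^{(i)}$ by $y$ in the first term changes it by at most $L\|K_i\|$. Then (3) gives $\|\beta\|\le2L+1/\delta$, as claimed.

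*Step 2: the recursion.* This step follows [3], [4]. Let $x^*_\delta$ be the equilibrium of $\mathcal G$ on $(1-\delta)\mathcal X$, and let $z=(1-\delta)x^*$. The two variational inequalities give $\langle\mathcal G(x^*),x_\delta^*-z\rangle\ge0$ and $\langle\mathcal G(x^*_\delta),z-x_\delta^*\rangle\ge0$. Thus
$$\gamma\|z-x^*_\delta\|^2\le\langle\mathcal G(z)-\mathcal G(x^*),z-x^*_\delta\rangle,$$
and so $\|x_\delta^*-x^*\|\le(1+L/\gamma)\delta\sqrt N$.

Let $\Delta=2L\delta\sqrt N+C\sqrt\kappa/\delta$ bound (7), and put $V_k=\mathbb E\|x_k-x^*_\delta\|^2$. Nonexpansiveness of the projection, strong monotonicity and Young's inequality give
$$V_{k+1}\le(1-\gamma\eta_k)V_k+\frac{\eta_k\Delta^2}\gamma+\frac{4Nn^2\eta_k^2}{\delta^2}.\tag{8}$$
Multiplying by $k(k+1)$ and summing over $k\le T$ yields
$$V_{T+1}\le\frac{\Delta^2}{\gamma^2}+\frac{16Nn^2}{\gamma^2\delta^2T},$$
which proves (5). ∎

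### B. Proof of Theorem 2

Let $p(z)=(1-\|z\|^2)_+^2$. For a unit vector $\theta$ and $r\in(0,1]$, define
$$\phi_\theta(x)=-\frac r{24}\langle\theta,x\rangle\,p(x/r),\qquad f_\theta(x)=\tfrac12\|x\|^2+\phi_\theta(x).$$
By Lemma 2 in the Appendix, the minimizer $x_\theta$ of $f_\theta$ satisfies $\|x_\theta\|\ge r/36$ and $x_{-\theta}=-x_\theta$. We also use two probability densities on $[-2,2]$:
$$\nu(z)=\cos^2(\pi z/2)\mathbf 1_{\{|z|\le1\}},\qquad q(z)=(1-\alpha)\nu(z)+\alpha/4,\tag{9}$$
where $\alpha\in(0,\frac12]$ is chosen below.

Put $M=32^m$, so that $TM\le64^m$. Lemma 1 with $B=64$ provides an absolute constant $a$ and actions $y^{k,j}$ for $k\le T$, $j\le M$. For any *codewords* $Z^{k,j}\in[-2,2]^N$, it also provides functions $h_i$ with
$$h_i(y^{k,j})=aZ_i^{k,j}.\tag{10}$$
We choose the game at random. A lower bound on the average error then holds for some fixed realization. By Lemmas 1 and 2, every game below belongs to $\mathcal P$.

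*Step 1: the game and the deceiver.* Set
$$\alpha=\frac1{1200}\min\left\{\frac mN,\frac1n\right\},\qquad r^2=24a\sqrt{n\alpha}.$$
Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\mathbb S^n$, and let $F_i(x)=f_{\theta_i}(x_i)$. Independently, draw all entries of all codewords i.i.d. from $q$. Write $Q=q^{\otimes N}$.

At stage $k$, the deceiver computes
$$s_i=\phi_{\theta_i}(\bar x_{i,k})/a,\qquad W(z)=\prod_i\frac{\nu(z_i+s_i)}{q(z_i)}.$$
It plays $y^{k,j}$ with probability proportional to $W(Z^{k,j})$, choosing $j$ uniformly if all weights vanish. Since $|s_i|\le\sqrt{n\alpha}\le1$, the function $W$ is a probability density with respect to $Q$.

*Step 2: comparison with a reference experiment.* Victim $i$ measures
$$\tfrac12\|\bar x_{i,k}\|^2+a(s_i+Z_i^{k,j}).$$
In the reference experiment, $j$ is uniform and, independently, the selected codeword has law $W\,dQ$. The variables $s_i+Z_i^{k,j}$ are then i.i.d. with density $\nu$. Hence the law $\mathbb P_0$ of the transcript does not depend on $\theta$. Here the transcript consists of the algorithm's seed, all costs and all actions, including the $y_k$.

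Let $\mathbb P_\theta$ be the true law of the transcript given $\theta$, averaged over the codewords. The stage-$k$ codewords are not used earlier, so they are independent of the past and of $\bar x_k$. By Lemma 4, the two stage-$k$ transition laws differ in total variation by at most $\mathbb E_QW^2/M$. Coupling the experiments until they first differ gives
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le\frac1M\sum_{k=1}^T\mathbb E_0\big[\mathbb E_QW^2\big],\tag{11}$$
where the $k$-th weight function depends on $(\theta,\bar x_k)$.

Fix $\bar x_k$ and average over $\theta$. The $s_i$ are independent, and $s_i=\sqrt{n\alpha}\,\langle\theta_i,w_i\rangle$ for a fixed vector $w_i$ of norm at most one. Thus $\mathbb E_\theta s_i^2\le\alpha$ and $\mathbb E_\theta s_i^4\le3\alpha^2$. Integrating Lemma 3 over $[-2,2]$ gives
$$\mathbb E_\theta\mathbb E_QW^2=\prod_i\left(1+\mathbb E_\theta\int_{-2}^2\frac{(\nu(z+s_i)-q(z))^2}{q(z)}\,dz\right)\le(1+1200\alpha)^N\le e^m.$$
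Since $\mathbb P_0$ does not depend on $\theta$, we may average (11) to obtain
$$\mathbb E_\theta\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le Te^m/M\le(2e/32)^m<\tfrac14.$$

*Step 3: the error.* Replacing $\theta$ by $-\theta$ negates $x^*$. For any output $\widehat x$, at least one of the two signs therefore gives
$$\|\widehat x-x^*\|^2\ge\|x^*\|^2\ge Nr^2/36^2.$$
This event has probability at least $\frac12$ in the reference experiment, and hence at least $\frac14$ in the true one. It follows that
$$\mathcal R_T^{\rm pool}\ge\frac{r^2}{4\cdot36^2}\ge c\min\{1,\sqrt{nm/N}\}.\tag{12}$$

*Step 4: the horizon term.* We use a hypercube argument as in [10], with the deceiver supplying the noise. Now take $r^2=\min\{1/n,\,6a/\sqrt T\}$ and independent uniform signs $\theta_{il}$. Let $F_i(x)=\sum_{l=1}^nf_{\theta_{il}}(x_{il})$, using the one-dimensional $f_{\pm1}$. Draw the codewords from $\nu^{\otimes N}$, and let the deceiver play $y^{k,1}$ at stage $k$.

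Flipping one sign changes one victim's cost by at most $r^2/12\le a/(2\sqrt T)$. Since $\int((\sqrt\nu)')^2=\pi^2/4$, we have
$$\int\sqrt{\nu(z)\nu(z+t)}\,dz\ge1-\pi^2t^2/8.$$
Integrating out the stages from last to first, the two transcript laws $P,P'$ satisfy
$$\int\sqrt{dP\,dP'}\ge\left(1-\frac{\pi^2}{32T}\right)^T\ge\frac12.$$
Cauchy–Schwarz then gives $\int\min\{dP,dP'\}\ge\frac18$. The corresponding coordinates of $x^*$ are opposite and have magnitude at least $r/36$. So each of the $nN$ coordinates has average squared error at least $r^2/(8\cdot36^2)$.

Hence $\mathcal R_T^{\rm pool}\ge c\min\{1,n/\sqrt T\}$. Together with (12), this proves (6). ∎

### C. Proof of Theorem 3

*Part (i).* The deceiver must now reuse its codewords forever, so approximate simulation is not enough. On the other hand, it only has to control the marginal law of each measurement.

Let $\alpha=\min\{m/N,1\}/1200$ and $b=\sqrt\alpha/2$. Take the code $\mathcal C\subset\{-1,0,1,2\}^N$ of Lemma 5. Since $m\ge\max\{2,\log_2N\}$, its size is at most $B^{m-1}$ for an absolute integer $B$. Lemma 1 in dimension $m-1$ gives an absolute constant $a$, points $y^\omega$ for $\omega\in\mathcal C$, and functions $g_i$ with $g_i(y^\omega)=-a\omega_i$. Define
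$$h_i(y)=g_i(y_1,\dots,y_{m-1})+2ay_m.$$
For $u\in[0,1]$, the action $(y^\omega,u/2)$ lies in $\mathbb B^m$, and $h_i(y^\omega,u/2)=a(u-\omega_i)$.

Set $r^2=24ab$ and fix a unit vector $v$. Consider the two games with $F_i(x)=f_\theta(x_i)$ for all $i$, where $\theta\in\{v,-v\}$. Both belong to $\mathcal P$.

At each stage, the deceiver computes $s_i=\phi_\theta(\bar x_{i,k})/a\in[-b,b]$ and draws $u$ uniformly from $[0,1]$. By Lemma 5, it can then draw $\omega\in\mathcal C$ with
$$\mathbb P(\omega_i=\ell\mid u)=\nu(u+s_i-\ell)\quad\text{for all }i,\ell.$$
It plays $(y^\omega,u/2)$. The variable $u-\omega_i$ has density $\nu(\cdot+s_i)$. So, given the seed, the entire past and $\bar x_k$, victim $i$ measures $\frac12\|\bar x_{i,k}\|^2+a\zeta$, where $\zeta$ has density exactly $\nu$.

By induction over the stages, the seed and measurements of an uncoupled victim have the same joint law in both games. So does its output $\widehat x_i$. The two equilibrium actions are $\pm x_v$, and
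$$\tfrac12\|\widehat x_i-x_v\|^2+\tfrac12\|\widehat x_i+x_v\|^2\ge\|x_v\|^2\ge r^2/36^2.$$
Averaging over $i$ proves (i).

*Part (ii).* For two games $(F,h),(F',h')\in\mathcal P$, the variational inequalities give
$$\gamma\|x^*-x'^*\|\le\sup_x\|\mathcal G(x)-\mathcal G'(x)\|.\tag{13}$$
By the Arzelà–Ascoli theorem, $\mathcal P$ is compact in the $C^1$ norm. The algorithm plays a fixed sequence that is dense in $\mathcal X$. It outputs the lexicographically smallest NE among all games in $\mathcal P$ that could have produced the measurements.

Write $D=F-F'$ and $\mathcal E=h'(\mathbb B^m)-h(\mathbb B^m)\subset\mathbb R^N$. If two games explain the same measurements, then $D(\bar x_k)\in\mathcal E$ for all $k\le T$. For each $T$, take a pair with this property that maximizes $\|x^*-x'^*\|$. The maximum bounds the algorithm's error and is nonincreasing in $T$. By compactness and (13), its limit is attained by a pair with $D(\mathcal X)\subset\mathcal E$.

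The set $\mathcal E$ is a Lipschitz image of a subset of $\mathbb R^{2m}$. Its projection on any $2m+1$ coordinates therefore has empty interior. By the inverse function theorem, the Jacobian of $D$ has rank at most $2m$ at every interior point $x$.

Let $\Pi$ be the orthogonal projection onto the span of the $\nabla D_i(x)$, and let $E_i$ project onto the coordinates of victim $i$. Since $\|\nabla D_i\|\le2L$,
$$\|\mathcal G(x)-\mathcal G'(x)\|^2=\sum_i\|E_i\Pi\nabla D_i(x)\|^2\le4L^2\sum_i\operatorname{tr}(\Pi E_i\Pi)=4L^2\operatorname{rank}\Pi\le8L^2m.$$
The bound extends to all of $\mathcal X$ by continuity, and (13) completes the proof. ∎

## VII. An Explicit Example

Against the standard algorithm, a simple code attains the largest possible bias up to a constant. It needs only one leaked bit per victim per stage. The code uses majority rule, which is also extremal for the influence bounds of [12].

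Split the victims into $m$ groups of equal odd size $N/m$, and let $F_i(x)=\frac12\|x_i\|^2$. Lemma 1 with $B=2$ gives actions $y^\sigma$, for $\sigma\in\{\pm1\}^m$, with $h_i(y^\sigma)=a\sigma_j$ whenever $i$ is in group $j$.

The deceiver picks any unit target directions $v_1,\dots,v_N$ and observes only the bits $\epsilon_i=\operatorname{sign}\langle\mu_i,v_i\rangle$. It sets $\sigma_j=-\operatorname{sign}S_j$, where $S_j$ is the sum of the bits in group $j$. By symmetry,
$$\mathbb E_k\widehat g_{i,k}=x_{i,k}-\lambda v_i,\qquad\lambda=\frac{na}\delta\,\mathbb E|\langle\mu_i,v_i\rangle|\,\frac{\mathbb E|S_j|}{N/m}.$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. Applying it to both expectations, and using Cauchy–Schwarz for the upper bound, we get
$$\frac a{3\delta}\sqrt{\frac{nm}N}\le\lambda\le\frac a\delta\sqrt{\frac{nm}N}.$$

Suppose $\lambda\le1-\delta$. Then (8) holds for the shifted field with $\Delta=0$, so the iterates converge in mean square to the DNE $(\lambda v_1,\dots,\lambda v_N)$. Every victim moves in the direction chosen for it, and the error per victim has order $nm/(\delta^2N)$. Thus Theorem 1(a) is sharp for every $m\ge1$, with no upper limit on the horizon.

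For quadratic costs and $m\ge2$, use $\lfloor\log_2m\rfloor$ groups. Assign a distinct coordinate $y_\sigma$ to each sign vector $\sigma$, and let $y^\sigma$ be the corresponding basis vector. With $h_i(y)=a\sum_\sigma\sigma_jy_\sigma^2$ for $i$ in group $j$, the same calculation shows that Theorem 1(b) is sharp.

## VIII. Conclusion

When exploration is fully leaked, the error caused by one deceiver is governed by the ratio $nm/N$. Coded coupling attains this limit, and for $T\le2^m$ no algorithm improves on standard bandit learning by more than a constant factor. The lower bounds are worst-case statements over smooth games, and we have not optimized their constants.

Two questions remain open for uncoupled algorithms at unlimited horizons. The first is whether the factor $\sqrt n$ remains necessary. The second is whether a different algorithm can improve on (4) when $m$ is much smaller than $\log N$.

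## Appendix

The first two lemmas show that the games above are admissible. The other three concern the codes. Direct differentiation shows that, in every dimension, $p(z)=(1-\|z\|^2)_+^2$ satisfies $\|\nabla p\|\le2$ and has an $8$-Lipschitz gradient.

**Lemma 1.** *Let $B\ge2$ and $d\ge1$ be integers, and put $a=1/(256(B+1)^2)$. There are $B^d$ points $y^j\in\frac12\mathbb B^d$ with the following property. For any values $v_j\in[-2a,2a]$, some $g:\mathbb R^d\to\mathbb R$ satisfies $g(0)=0$, $g(y^j)=v_j$ and $\|\nabla g\|\le\frac12$, and has a $1$-Lipschitz gradient.*

*Proof.* Let $R=1/(4(B+1))$, so that $a=R^2/16$. Take a maximal $2R$-separated subset of $\frac12\mathbb B^d$ containing $0$. The balls of radius $2R$ around its points cover $\frac12\mathbb B^d$, so it has at least $(B+1)^d\ge B^d+1$ points. Keep $B^d$ nonzero ones and set
$$g(y)=\sum_jv_j\,p\big((y-y^j)/R\big).$$
The summands are $C^1$ and their supports have disjoint interiors. Hence $\|\nabla g\|\le4a/R\le\frac12$, and $\nabla g$ has Lipschitz constant at most $16a/R^2=1$. ∎

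**Lemma 2.** *The function $f_\theta$ is $\frac12$-strongly convex and has a $\frac32$-Lipschitz gradient. Moreover, $|\phi_\theta|\le r^2/24$ and $\nabla f_\theta(0)=-r\theta/24$. The minimizer satisfies $r/36\le\|x_\theta\|\le r/12$ and $x_{-\theta}=-x_\theta$.*

*Proof.* By the product rule, the gradient of $\langle\theta,z\rangle p(z)$ has Lipschitz constant at most $2\cdot2+8=12$. So $\nabla\phi_\theta$ is $\frac12$-Lipschitz, which gives the curvature bounds. The bound on $\phi_\theta$ and the value of $\nabla f_\theta(0)$ follow from the definition. The curvature bounds then give $\frac12\|x_\theta\|\le r/24\le\frac32\|x_\theta\|$. Finally, $f_{-\theta}(x)=f_\theta(-x)$. ∎

**Lemma 3.** *For $\alpha\in(0,\frac12]$, $z\in[-2,2]$ and $s\in\mathbb R$, the functions in (9) satisfy*
$$\frac{(\nu(z+s)-q(z))^2}{q(z)}\le60s^2+\frac{75s^4}\alpha+15\alpha.$$

*Proof.* The function $\sqrt\nu$ is $\frac\pi2$-Lipschitz on $\mathbb R$, and $|\nu(z)-q(z)|\le\alpha$. Hence
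$$|\nu(z+s)-q(z)|\le\pi|s|\sqrt{\nu(z)}+\pi^2s^2/4+\alpha.$$
Since $q\ge\max\{\nu/2,\alpha/4\}$, the ratio is at most $3\big(2\pi^2s^2+\pi^4s^4/(4\alpha)+4\alpha\big)$. ∎

**Lemma 4.** *Let $Z^1,\dots,Z^M$ be independent with law $Q$, and let $W\ge0$ satisfy $\mathbb E_QW=1$. Select $j$ with probability proportional to $W(Z^j)$, and uniformly if all weights vanish. Then the law of $(j,Z^j)$ is within $\mathbb E_QW^2/M$ in total variation of the product of the uniform law and $W\,dQ$.*

*Proof.* Given $Z^l=z$ with $W(z)>0$, Jensen's inequality shows that $l$ is selected with probability at least $W(z)/(W(z)+M-1)$. For each $l$, the target law has density $W(z)/M$ with respect to $Q$. The total variation distance equals the total shortfall from the target, which is at most
$$\mathbb E_Q\left(W-\frac{MW}{W+M-1}\right)_+=\mathbb E_Q\frac{W(W-1)_+}{W+M-1}\le\frac{\mathbb E_QW^2}M.\qquad∎$$

**Lemma 5.** *Let $A=\{-1,0,1,2\}$, $\alpha=\min\{m/N,1\}/1200$ and $b=\sqrt\alpha/2$. There is a set $\mathcal C\subset A^N$ of size $O(N^4e^m)$ with the following property. For every $u\in[0,1]$ and $s\in[-b,b]^N$, some probability law on $\mathcal C$ has the marginals*
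$$\mathbb P(\omega_i=\ell)=\nu(u+s_i-\ell),\qquad i\le N,\ \ell\in A.\tag{14}$$

*Proof.* For $t\in[-1,2]$, the identity $\cos^2+\sin^2=1$ gives $\sum_{\ell\in A}\nu(t-\ell)=1$. So (14) specifies probability vectors.

*Construction.* Call a set of the form $\{\omega\in A^N:\sum_i\psi_i(\omega_i)\ge0\}$ a half-space. Encode each $\omega$ by its indicator vector in $\mathbb R^{4N}$. By the Sauer–Shelah lemma, there are at most $(4^N+1)^{4N}\le e^{7N^2}$ half-spaces.

Let $V\subset[0,1]$ be a $b$-net of size $O(\sqrt N)$. For $v\in V$, let $Q_v$ be the product law on $A^N$ with marginals $q(v-\ell)$. Put $\tau=\alpha e^{-m}/676$. By a union bound, $\lceil8N^2/\tau\rceil$ samples from $Q_v$ meet every half-space of $Q_v$-mass at least $\tau$, with positive probability. Fix such a sample for each $v$, and let $\mathcal C$ be their union. Since $1/\alpha\le1200N$, it has the stated size.

*Verification.* Fix $u,s$, and let $P$ be the product law with marginals (14). Suppose no law on $\mathcal C$ has these marginals. By strict separation from the convex hull of the encoded set $\mathcal C$, there are functions $\psi_i:A\to\mathbb R$ with $\mathbb E_P\psi_i=0$ such that
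$$H=\Big\{\omega:\sum_i\psi_i(\omega_i)\ge0\Big\}$$
is disjoint from $\mathcal C$.

Let $\bar\psi=\psi_{i_0}(\ell_0)\ge0$ be the largest of all values $\psi_i(\ell)$. Let $P'$ be the product law obtained from $P$ by fixing coordinate $i_0$ at $\ell_0$. We claim that $P'(H)\ge1/13$.

If $\bar\psi=0$, every $\psi_i$ vanishes $P$-almost surely, and $P'(H)=1$. Otherwise, the variables $1-\psi_i(\omega_i)/\bar\psi$ for $i\ne i_0$ are independent, nonnegative and have mean one. Feige's inequality gives $\sum_{i\ne i_0}\psi_i(\omega_i)>-\bar\psi$ with probability at least $1/13$, which proves the claim.

Choose $v\in V$ with $|u-v|\le b$, so that $|u+s_i-v|\le\sqrt\alpha$ for all $i$. The second moment of $dP'/dQ_v$ is a product over coordinates. Summing Lemma 3 over the four symbols bounds each factor with $i\ne i_0$ by $1+600\alpha$. The factor for $i_0$ is at most $4/\alpha$. Therefore
$$\mathbb E_{Q_v}(dP'/dQ_v)^2\le4e^m/\alpha.$$
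By Cauchy–Schwarz,
$$Q_v(H)\ge\frac{P'(H)^2}{4e^m/\alpha}\ge\frac{\alpha e^{-m}}{4\cdot169}=\tau.$$
So $H$ meets $\mathcal C$, a contradiction. ∎
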